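# Regret Bounds for Online Buffering Problems by Counting Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imagine a buyer who must meet a stream of demands at fluctuating prices, can store up to $B$ units, and is advised by $N$ experts. Geulen, Vöcking, and Winkler showed that their Shrinking Dartboard algorithm has regret $O(\sqrt{BT\log N})$ over $T$ steps. Its known analyses combine the potential argument for the Weighted Majority Algorithm with a separate estimate for the changes of expert.

We replace both by one symmetry argument. If all darts are drawn in advance, every dart the algorithm uses outlives its predecessors, and the $k$-th dart does so with probability at most $1/k$. The resulting proof uses no result from online learning and gives the original bound with a slightly better constant. The bound for the deterministic, fractional algorithm follows by taking expectations.

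## 1 Introduction

We give a short proof of the main theorem of Geulen, Vöcking, and Winkler [6, Theorem 2] on online buffering.

In this problem, step $t$ brings a demand $d^t\in[0,1]$, a purchase limit $b^t\in[d^t,B+d^t]$, and an arbitrary per-unit price function $p^t:[0,b^t]\to[0,1]$. An order of $x$ units costs $f^t(x)=xp^t(x)$. Surplus units go into an initially empty buffer of capacity $B>0$, whose content we call the *stock*. We write $u^+=\max\{u,0\}$.

### 1.1 Experts and Weights

Each of the $N$ experts has its own buffer. Expert $i$ buys $x_i^t\in[0,b^t]$ units in step $t$, meets every demand, and keeps its stock in $[0,B]$. The input and the experts' purchases do not depend on the algorithm's random choices.

Following [6], units are consumed in first-in first-out order, and the price of a unit is counted as *cost* when it is consumed. So the cost $c_i^t$ of expert $i$ in step $t$ lies in $[0,1]$. Let $C_i^t=c_i^1+\dots+c_i^t$ and $C_{\rm best}^T=\min_i C_i^T$. For a parameter $0<\eta\le 1/2$, the Randomized Weighted Majority (RWM) algorithm [10] uses the weights and probabilities

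$$w_i^t=(1-\eta)^{C_i^{t-1}},\qquad q_i^t=\frac{w_i^t}{\sum_j w_j^t}\ .$$

### 1.2 Following an Expert with a Buffer

An algorithm that follows expert $i$ in step $t$ *orders* $x^t=x_i^t$ units. If its own stock is $s^{t-1}$, the order would leave it with

$$z^t=s^{t-1}+x^t-d^t$$

units. It buys $y^t=(-z^t)^+$ *extra units* and cancels $(z^t-B)^+$ ordered units, so its new stock is $s^t=\min\{B,(z^t)^+\}$.

As in the proofs of [6], ordered units keep the unit price of the order, and each extra unit has a price in $[0,1]$. Thus

$$\text{payment in step } t\ \le\ f^t(x^t)+y^t\ . \tag{1}$$

Inequality (1) also holds if the corrected amount is billed afresh through $f^t$, provided that marginal prices lie in $[0,1]$, as they do for constant prices. The billing convention is tacit in [6], and the remark ending Section 2 shows that the theorem needs one.

The expected cost of an algorithm $\mathcal A$ is denoted by $C_{\mathcal A}^T$, and its *regret* is $C_{\mathcal A}^T-C_{\rm best}^T$. Its cost is at most its total payment, and also at most $T$.

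### 1.3 Our Contribution

The main theorem of [6] states that the Shrinking Dartboard (SD) algorithm satisfies

$$C_{\rm SD}^T\le(1+\eta+2\eta B)\,C_{\rm best}^T+\frac{\ln N}{\eta}+B(\ln N+1)\ ,$$

which gives regret $O(\sqrt{BT\log N})$ for a suitable $\eta$. The existing analyses show that SD has the same one-step distributions as RWM, apply the potential analysis of RWM, and then bound the number of changes.

We study only the number $K$ of darts that SD loses. Following an expert of cost $c$ loses the dart with probability at least $\eta c$, and a lost dart causes at most $B$ additional cost. Hence

$$C_{\rm SD}^T\le(1/\eta+B)\,E[K]+B\ .$$

By symmetry, $E[K]\le\sum_{k\ge1}(1-\rho)^k/k=\ln(1/\rho)$, where $\rho$ is the fraction of the board left at the end. We need no induction on the distribution of the chosen expert and no recurrence for the total weight. The classical RWM bound, which [6] imports, becomes a corollary.

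Our accounting for the buffer is linear, so it survives taking expectations. This proves the bound for the Weighted Fractional algorithm [6, Theorem 3] without the sub-buffers, the two auxiliary algorithms, and the limit used there. We do not treat the lower bound of [6].

### 1.4 Related Work

Both algorithms, and the plan of charging $B$ to each dart, are from [6]. Lemma 1 of that paper obtains essentially our bound on $E[K]$ from a product formula for the total weight. The cost of the chosen experts is then bounded by quoting the RWM theorem [2, 10]. A recent proof for SD without buffers is given by Cesa-Bianchi et al. [4, Lemma 11]. It consists of an induction for the distributions, the potential argument, and a bound on the switching probability.

Blum and Burch [1] had earlier analyzed RWM with movement costs. Kalai and Vempala [8] obtain few switches with a different algorithm, which follows a perturbed leader and can also draw its randomness in advance. For another perturbed leader, Devroye, Lugosi, and Neu [5] bound the regret in terms of the number of switches, which is the direction we take.

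Our tools are classical. Selecting the first point of a shared random list that lies in a given set is the correlated sampling of Broder [3], Kleinberg and Tardos [9], and Holenstein [7]. The probability $1/k$ comes from the theory of records [11]. It also underlies the folklore fact that, if some expert never errs, trying the experts in random order causes at most $\ln N$ mistakes in expectation. We are not aware of an earlier derivation of the RWM or SD bound by counting records.

## 2 The Shrinking Dartboard Algorithm

The board is a disc made of $N$ sectors of area 1. The input determines nested *allowed regions* $R^1\supseteq R^2\supseteq\dots\supseteq R^{T+1}$, where $R^t$ meets sector $i$ in area $w_i^t$. SD starts with a uniformly random point of $R^1$, its *dart*. It keeps the dart for step $t$ if the dart lies in $R^t$, and otherwise throws a new one uniformly into $R^t$. It then follows the expert $e^t$ whose sector contains the dart.

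We implement the throws by rejection sampling. Let $X_1,X_2,\dots$ be independent uniform points of the whole board. To throw a dart, read on in this list until a point falls into the allowed region. The result is uniform in that region and independent of earlier throws, so this is exactly SD. Since the regions shrink, a rejected or abandoned point never becomes allowed again. Therefore

> the dart of step $t$ is the first point of the list that lies in $R^t$.

In particular, it is uniform in $R^t$, and $\Pr[e^t=i]=q_i^t$.

Say that the dart of step $t$ is *lost* in this step if it lies outside $R^{t+1}$. Let $K$ be the number of darts lost in steps $1,\dots,T$, and let $L=\sum_{t=1}^T c_{e^t}^t$ be the cost of the chosen experts. The first lemma bounds both quantities.

**Lemma 1** *It holds that* $\ \eta\,E[L]\le E[K]\le \ln N+\eta(1+\eta)\,C_{\rm best}^T$.

**Proof.** Given $e^t=i$, the dart is uniform in the allowed part of sector $i$. It is therefore lost with probability $1-(1-\eta)^{c_i^t}$, which is at least $\eta c_i^t$ by Bernoulli's inequality. Averaging over $i$ and summing over $t$ gives the first inequality.

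Let $\rho$ be the fraction of the board covered by $R^{T+1}$. If $X_k$ is a lost dart, then

- all of $X_1,\dots,X_k$ lie outside $R^{T+1}$, and
- $X_k$ stays allowed strictly longer than each of $X_1,\dots,X_{k-1}$.

The first event has probability $(1-\rho)^k$. Given this event, the second has probability at most $1/k$, because the $k$ points play symmetric roles and at most one of them outlives all the others. Hence

$$E[K]\le\sum_{k\ge1}\frac{(1-\rho)^k}{k}=\ln\frac1\rho\ .$$

The sector of the best expert shows that $\rho\ge(1-\eta)^{C_{\rm best}^T}/N$. Finally, $-\ln(1-\eta)\le\eta(1+\eta)$ for $\eta\le1/2$. ■

Dividing by $\eta$ gives the classical RWM bound $E[L]\le(1+\eta)C_{\rm best}^T+(\ln N)/\eta$.

The second lemma handles the buffer. When SD leaves an expert whose stock is $\sigma$, at most $\sigma$ of the units ordered with that expert are missing from $L$. The next expert holds at most $B-\sigma$ more units, which SD may have to make up for. These two amounts add up to $B$.

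**Lemma 2** *For every outcome of the throws, SD pays at most $L+(K+1)B$.*

**Proof.** The darts divide the $T$ steps into at most $K+1$ periods, each with a single expert. Let $\sigma^t$ be the stock of expert $e^t$ after step $t$. Set $r^t=B-\sigma^t$ if a period ends with step $t$, and $r^t=0$ otherwise. Let $\sigma^0=r^0=0$.

*Orders.* A unit that an expert buys during its period is either consumed in that period, and thus counted in $L$, or is among the $\sigma^t=B-r^t$ units left at the period's end. Unit prices are at most 1, so

$$\sum_{t=1}^T f^t(x^t)+\sum_{t=1}^T r^t\le L+(K+1)B\ . \tag{2}$$

*Extra units.* Expert $e^t$ enters step $t$ with at most $\sigma^{t-1}+r^{t-1}$ units, so

$$\sigma^t\le\sigma^{t-1}+r^{t-1}+x^t-d^t\ . \tag{3}$$

Consequently,

$$y^t+(\sigma^t-s^t)^+=(\sigma^t-z^t)^+\le(\sigma^{t-1}-s^{t-1})^++r^{t-1}\ .$$

To check the equality, note that both sides are $\sigma^t-z^t$ if $z^t<0$, that both vanish if $z^t>B$, and that $y^t=0$ and $s^t=z^t$ otherwise. Summing over $t$ gives

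$$\sum_{t=1}^T y^t\le\sum_{t=1}^T r^t\ . \tag{4}$$

The lemma follows from (1), (2), and (4). ■

The two lemmas give the main theorem. Since $(1+\eta)(1+\eta B)\le1+\eta+\frac32\eta B$, the following statement contains the bound quoted in Section 1.3.

**Theorem 3** *For $0<\eta\le1/2$,*

$$C_{\rm SD}^T\le(1+\eta)(1+\eta B)\,C_{\rm best}^T+\frac{\ln N}{\eta}+B(\ln N+1)\ .$$

*For $N\ge2$ and $\eta=\min\{\sqrt{\ln N/(BT)},\,1/2\}$, the regret is at most $(5+2/B)\sqrt{BT\ln N}$.*

**Proof.** By Lemma 2 and then Lemma 1,

$$C_{\rm SD}^T\le E[L]+B\,E[K]+B\le\Big(\frac1\eta+B\Big)\Big(\ln N+\eta(1+\eta)C_{\rm best}^T\Big)+B\ ,$$

which is the first claim.

For the second, we tune $\eta$ as in [6]. Let $S=\sqrt{BT\ln N}$. If $\sqrt{\ln N/(BT)}>1/2$, the regret is at most $T<2S/B$. Otherwise, as both $C_{\rm best}^T$ and the regret are at most $T$, the regret is at most

$$(\eta+2\eta B)T+\frac{\ln N}{\eta}+\min\{T,\,B(\ln N+1)\}\ \le\ \frac SB+2S+S+2S\ ,$$

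where we bounded the minimum by the geometric mean. ■

For $B\ge1$, the regret is thus at most $7\sqrt{BT\ln N}$. The term $\eta T=S/B$ is also present in the calculation of [6], whose $O$-notation treats $B$ as bounded away from zero. For $N=1$, SD copies the only expert and has no regret.

**Remark.** If corrected orders were billed afresh through an unrestricted $f^t$, the theorem would be false. Let $B=1$ and $N=2$. In step 1, demand and price are zero, expert 1 buys one unit, and expert 2 buys none. In all later steps, let $d^t=b^t=1$ and $f^t(x)=(1-T(1-x))^+$. Expert 2 buys one unit per step. Expert 1 buys $1-1/T$ units per step and has cost zero. With probability $1/2$, SD leaves step 1 with an empty buffer, and it would then pay $f^t(1)=1$ in every later step. Its regret would be at least $(T-1)/2$.

## 3 The Weighted Fractional Algorithm

The deterministic Weighted Fractional (WF) algorithm of [6] orders $\sum_i q_i^tx_i^t$ units in step $t$ and corrects this order as in Section 1.2. Its order is therefore the expectation of the order of SD.

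**Theorem 4** *If every $f^t$ is convex, then both bounds of Theorem 3 hold for WF.*

**Proof.** Let $x^t,\sigma^t,r^t$ be the random variables of SD from Lemma 2. The derivation of (4) used only (3), the bounds $0\le\sigma^t\le B$ and $r^t\ge0$, and the zero initial values. These conditions are linear, so they also hold for $E[x^t]$, $E[\sigma^t]$, and $E[r^t]$. Since WF orders $E[x^t]$, it buys at most $\sum_tE[r^t]$ extra units. By (1), Jensen's inequality, and (2),

$$C_{\rm WF}^T\le\sum_{t=1}^T\Big(f^t(E[x^t])+E[r^t]\Big)\le E\Big[\sum_{t=1}^T\big(f^t(x^t)+r^t\big)\Big]\le E[L]+B\,E[K]+B\ .$$

From here, the proof of Theorem 3 applies unchanged. ■

## References

[1] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.

[2] A. Blum and Y. Mansour. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, chapter 4, pages 79–101. Cambridge University Press, 2007.

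[3] A. Z. Broder. On the resemblance and containment of documents. In *Proceedings of Compression and Complexity of Sequences*, pages 21–29, 1997.

[4] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

[5] L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *Proceedings of the 26th Conference on Learning Theory (COLT)*, 2013. arXiv:1302.5797.

[6] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *Electronic Colloquium on Computational Complexity*, Report No. 52, 2010. Conference version in *COLT 2010*, pages 132–143. Statement numbers refer to the report.

[7] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. In *Proceedings of the 39th ACM Symposium on Theory of Computing (STOC)*, pages 411–419, 2007.

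[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[10] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[11] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, 8:7–13, 1962.
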